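\documentclass[11pt]{article}
\usepackage{amsmath,amsthm}
\usepackage[margin=1.2in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{A Short Proof of the Kolmogorov--Smirnov Bound for the Weighted
Integrated Square Error of the Grenander Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shashiashvili (2018) proved that, for any nonincreasing density on $[0,1]$ and
any sample size, the integrated square error of the Grenander estimator with
weight $x$ is almost surely at most twice the Kolmogorov--Smirnov statistic. We
prove this in a few lines, by showing that the error is the difference of two
averages of the error in the distribution function. The argument needs no
Stieltjes integration, no truncation and no passage to the limit. It gives the
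same bound with the smaller Kuiper statistic.
\end{abstract}

\section{Introduction}
\label{sec:1}

A density which is known to be nonincreasing can be estimated without choosing a
bandwidth or a partition. Grenander (1956) showed that the maximum likelihood
estimator under this constraint is the slope of the least concave majorant of
the empirical distribution function. Its limit law at a point was found by
Prakasa Rao (1969), and its $L^1$ risk for finite samples was bounded by
Birg\'e (1989). The subject of this note is a finite-sample inequality for its
square error, due to Shashiashvili (2018), which requires neither boundedness
nor continuity of the density. Related weighted estimates for derivatives of
convex functions were obtained earlier by Shashiashvili and Shashiashvili (2005)
and by Hussain, Pe\v{c}ari\'c and Shashiashvili (2008).

Fix a nonincreasing probability density $f$ on $(0,1]$. Its distribution
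function $F$ is concave on $[0,1]$. Given independent observations
$X_1,\dots,X_n$ from $f$, with empirical distribution function $F_n$, put
\begin{equation}\label{eq:1.1}
  D_n^+=\sup_{0\le x\le1}\bigl(F_n(x)-F(x)\bigr),\qquad
  D_n^-=\sup_{0\le x\le1}\bigl(F(x)-F_n(x)\bigr).
\end{equation}
Then $D_n=\max(D_n^+,D_n^-)$ is the Kolmogorov--Smirnov statistic, and
$D_n^++D_n^-$ is the statistic of Kuiper (1960).

With probability one all the observations lie in $(0,1]$. In that case the least
concave majorant $\widehat F_n$ of $F_n$ on $[0,1]$ is a nondecreasing polygonal
function with $\widehat F_n(0)=0$ and $\widehat F_n(1)=1$. Its left derivative
$\widehat f_n$, the Grenander estimator, is therefore a nonincreasing density
with distribution function $\widehat F_n$. Since $f$ need not be square
integrable near the origin, the error is measured with a weight:
\begin{equation}\label{eq:1.2}
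  R_n=\int_0^1\bigl(\widehat f_n(x)-f(x)\bigr)^2x\,dx .
\end{equation}

Theorem 2.1 of Shashiashvili (2018) states that $R_n\le2D_n$ almost surely. The
proof given there is the only one known to us. It restricts the integral to
$[\delta,1]$, performs three Lebesgue--Stieltjes integrations by parts, and
estimates an integral against the variation measure of $\widehat f_n-f$. Two
lemmas then serve to remove the boundary terms and let $\delta\downarrow0$, and
the lemma of Marshall (1970) replaces $\widehat F_n$ by $F_n$.

In Section~\ref{sec:2} we avoid differentiating the densities altogether. With
$G=\widehat F_n-F$, we consider the single bounded function $\varphi=(xG)'$. Its
mean value over $[0,a]$ is $G(a)$, so its integral against any nonincreasing
density is an average of values of $G$. On the other hand,
$R_n=\int\varphi\widehat f_n-\int\varphi f$. Hence $R_n$ cannot exceed the
oscillation of $G$. From the original proof we keep the elementary facts
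$xf(x)\le1$ and $\int_0^1GG'=0$, as well as Marshall's observation; each is
verified where it is used. After the proof we recall the statistical
consequences of the theorem and check that the constant $2$ is the best
possible.

\section{The preliminary lemma and the proof of the main result}
\label{sec:2}

We need one classical fact. It is a form of Hardy's lemma (see Bennett and
Sharpley (1988), Ch.~2, Prop.~3.6), and it expresses Khinchine's observation
that a nonincreasing density is a mixture of uniform densities on intervals
$[0,a]$ (see Williamson (1956)).

\begin{lemma}\label{lem:2.1}
Let $\varphi$ be a bounded measurable function on $(0,1]$ such that
$ma\le\int_0^a\varphi(x)\,dx\le Ma$ for all $0\le a\le1$. Then every
nonincreasing density $h$ on $(0,1]$ satisfies
\begin{equation}\label{eq:2.1}
  m\le\int_0^1\varphi(x)h(x)\,dx\le M .
\end{equation}
\end{lemma}

\begin{proof}
For $t>0$ the set $\{h>t\}$ is an interval with endpoints $0$ and $a(t)$, where
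$a(t)=0$ if the set is empty. By Fubini's theorem,
\[
  \int_0^1\varphi(x)h(x)\,dx=\int_0^\infty\!\int_0^{a(t)}\varphi(x)\,dx\,dt .
\]
The inner integral lies between $ma(t)$ and $Ma(t)$, and
$\int_0^\infty a(t)\,dt=\int_0^1h(x)\,dx=1$.
\end{proof}

\begin{thm}[Main result]\label{th:2.1}
Let $f$ be any nonincreasing density on $(0,1]$, bounded or not, and let
$n\ge1$. Whenever $X_1,\dots,X_n\in(0,1]$, and so with probability one,
\begin{equation}\label{eq:2.2}
  \int_0^1\bigl(\widehat f_n(x)-f(x)\bigr)^2x\,dx
  \le D_n^++D_n^-\le2\sup_{0\le x\le1}|F_n(x)-F(x)| .
\end{equation}
\end{thm}

\begin{proof}
Put $G=\widehat F_n-F$ and $g=\widehat f_n-f$. As $F+D_n^+$ is a concave
majorant of $F_n$, we have $F-D_n^-\le F_n\le\widehat F_n\le F+D_n^+$, and so
\begin{equation}\label{eq:2.3}
  -D_n^-\le G\le D_n^+ .
\end{equation}
The function $\varphi(x)=G(x)+xg(x)$ is bounded, because
$0\le xh(x)\le\int_0^xh\le1$ for $h=f$ and $h=\widehat f_n$. It is almost
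everywhere the derivative of the absolutely continuous function $xG(x)$, so
$\int_0^a\varphi\,dx=aG(a)$. By \eqref{eq:2.3}, Lemma~\ref{lem:2.1} applies with
$m=-D_n^-$ and $M=D_n^+$. Since
$\int_0^1Gg\,dx=\frac12\bigl(G(1)^2-G(0)^2\bigr)=0$, we conclude that
\[
  \int_0^1xg^2\,dx=\int_0^1\varphi g\,dx
  =\int_0^1\varphi\widehat f_n\,dx-\int_0^1\varphi f\,dx
  \le D_n^++D_n^-\le2D_n .\qedhere
\]
\end{proof}

The three consequences drawn by Shashiashvili (2018) follow as in that paper.
The Glivenko--Cantelli theorem gives $R_n\to0$ almost surely. The
Dvoretzky--Kiefer--Wolfowitz inequality, in the form proved by Massart (1990),
states that $P(\sqrt n\,D_n>\lambda)\le2e^{-2\lambda^2}$ for all $\lambda>0$.
Hence $P(\sqrt n\,R_n>\lambda)\le2e^{-\lambda^2/2}$. Setting the right-hand side
equal to $\alpha\in(0,1)$, or integrating it over $\lambda>0$, we find
respectively
\begin{equation}\label{eq:2.4}
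  P\biggl(R_n\le\sqrt{\frac{2\ln(2/\alpha)}{n}}\,\biggr)\ge1-\alpha,
  \qquad ER_n\le\sqrt{\frac{2\pi}{n}} .
\end{equation}

Finally, no constant smaller than $2$ can serve in $R_n\le2D_n$ for all $f$ and
$n$. To see this, fix an even integer $k\ge4$. Let $F$ be the polygonal
interpolant of $x(2-x)$ at the points $j/k\in[0,1]$ with $j$ even, and let $H$
be its polygonal interpolant at $0$, $1$ and the points $j/k$ with $j$ odd. Both
are distribution functions with positive nonincreasing densities, say $f$ and
$h$. The difference $H-F$ vanishes at $0$ and $1$, equals $(-1)^{j+1}k^{-2}$ at
$j/k$ for $0<j<k$, and is linear in between. Therefore
\begin{equation}\label{eq:2.5}
  \sup_{0\le x\le1}|H(x)-F(x)|=\frac1{k^2},\qquad
  \int_0^1\bigl(h(x)-f(x)\bigr)^2x\,dx=\Bigl(2-\frac3k\Bigr)\frac1{k^2}.
\end{equation}
For a sample from $f$, the event $A_n$ that $(i-1)/n<H(X_i)<i/n$ for all
$i\le n$ has positive probability. On $A_n$ we have $\sup|F_n-H|\le1/n$.
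Theorem~\ref{th:2.1} holds for arbitrary points of $(0,1]$, so we may apply it
with $h$ in place of $f$, which gives $\int_0^1(\widehat f_n-h)^2x\,dx\le2/n$.
By \eqref{eq:2.5} and the triangle inequality, $R_n/D_n\to2-3/k$ uniformly on
$A_n$ as $n\to\infty$. Since $k$ can be arbitrarily large, the claim follows.

\end{document}
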